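# Convergence of Sparse Variational Gaussian Process Regression Is Determined by a Trimmed Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse variational inference approximates a Gaussian process posterior on $N$ observations using $M$ inducing variables. Burt, Rasmussen and van der Wilk bounded the KL-divergence of this approximation by a tail sum of the eigenvalues of the kernel operator. We replace that sum by a *trimmed* tail, in which covariates of probability up to $M/N$ may be discarded, and prove a matching lower bound. For every bounded continuous kernel and every distribution of independent covariates, this determines the number of inducing variables needed for convergence to within a factor $2+\epsilon$. Trimming can save a power of $N$ over every bound that depends only on the operator eigenvalues. For example, with a squared exponential kernel and Cauchy covariates, all such bounds require $M=\Omega(N)$, whereas the true requirement is $\Theta(N^{1/2}(\log N)^{1/4})$. We also find the exact orders for Matérn kernels with heavy-tailed covariates, and the exact exponent for Gaussian covariates in dimension proportional to $\log N$.

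## 1 Introduction

Regression with a Gaussian process (GP) prior and Gaussian noise has a closed-form posterior, but evaluating it directly takes order $N^3$ operations. The variational method of Titsias (2009) lowers this to $O(NM^2)$ by working with $M$ inducing variables. The saving is real only if a small $M$ gives an accurate posterior.

Burt, Rasmussen and van der Wilk (2020), hereafter BRW, gave guarantees that can be checked before seeing the data. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel operator and $\sigma^2$ the noise variance. If the responses follow the prior and the inducing points are drawn from a determinantal point process (DPP), their Theorem 14 gives
$$\mathbb E[\mathrm{KL}]\le \frac{(M+1)N}{\sigma^2}\sum_{j>M}\lambda_j .\tag{1}$$
Their Theorem 13 treats general responses at the price of a further factor of order $N$. Their lower bounds match in the case of the squared exponential (SE) kernel with Gaussian covariates, but leave a polynomial gap for Matérn kernels.

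We show that no bound in terms of the $\lambda_j$ alone can be tight for all models. These eigenvalues measure the difficulty of approximating the process everywhere, including in large regions that contain only a few observations. In such a region it is cheaper to spend one inducing point on each observation. Our main result is that this is the only correction needed, whatever the kernel and the covariate distribution.

### 1.1 Our Contributions

Let $\mu$ be the covariate distribution and $\lambda_j(A)$ the eigenvalues of the kernel operator restricted to a set $A$. Define
$$T_1(m)=\inf\Big\{N\sum_{j>n}\lambda_j(A)\;:\;n+N\mu(A^c)\le m\Big\}.\tag{2}$$

- For responses from the prior, DPP inducing points give $\sigma^2\mathrm{KL}\lesssim T_1((1-\epsilon)M)$ in probability (Corollary 7). The underlying Theorem 6 contains (1) as a special case. General responses cost a factor of order $N/M$.
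- Every choice of $M$ inducing variables made without the responses has $\sigma^2\mathrm{KL}\gtrsim T_1((2+\epsilon)M)$ under the prior (Theorem 15). The constants in both bounds are independent of the model, so we obtain a necessary and sufficient condition for convergence (Corollary 16).
- A second-order trimmed tail $T_2$ plays the same role when the inducing variables may be trained on the responses.
- We evaluate the criterion for heavy-tailed and for high-dimensional covariates, obtaining polynomial improvements with matching lower bounds (Corollary 18).

### 1.2 Overview of this Paper

Section 2 sets up notation and reviews earlier bounds. Section 3 proves the upper bounds, and Section 4 evaluates them for specific models. Section 5 proves the lower bounds and contains the main new argument. The appendices give the remaining proofs.

## 2 Background and Notation

### 2.1 The Variational Approximation

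Let $k$ be a bounded continuous kernel on $\mathbb R^D$ with reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(\cdot,x)$. The covariates $X=(x_1,\dots,x_N)$, $N\ge2$, are independent with law $\mu$ unless stated otherwise. The responses are $y\in\mathbb R^N$. The kernel matrix $K$ has eigenvalues $\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$, padded with zeros, and we put
$$S_q(n)=\sum_{j>n}\tilde\lambda_j^{\,q},\qquad q\in\{1,2\}.$$

Inducing variables are linear functionals of the process, which we identify with elements of $\mathcal H$. An inducing point $z$ corresponds to $k_z$. A set of $M$ inducing variables spans a subspace $U$ of dimension at most $M$, with orthogonal projection $\Pi_U$. Set $Q_{ij}=\langle \Pi_Uk_{x_i},k_{x_j}\rangle$ and $t=\operatorname{tr}(K-Q)$. Since $0\preceq Q\preceq K$ and $\operatorname{rank}Q\le M$, we have $t\ge S_1(M)$.

We write KL for the divergence from the optimal variational posterior on $U$ to the exact posterior. With $\psi(a)=a-\log(1+a)$, it satisfies (Titsias, 2009; Matthews et al., 2016)
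$$2\,\mathrm{KL}=\operatorname{tr}\psi(K/\sigma^2)-\operatorname{tr}\psi(Q/\sigma^2)+y^\top\Delta y,\tag{3}$$
where $\Delta=(Q+\sigma^2I)^{-1}-(K+\sigma^2I)^{-1}\succeq0$. The difference of traces lies in $[0,t/\sigma^2]$.

We say that $U$ is *chosen without the responses* if it is conditionally independent of $y$ given $X$. The responses *follow the prior* if $y\mid X\sim\mathcal N(0,K+\sigma^2I)$.

**Lemma 1** (BRW, Lemmas 4 and 27). *If the responses follow the prior and $U$ is chosen without them, then $t/(2\sigma^2)\le\mathbb E[\mathrm{KL}\mid X,U]\le t/\sigma^2$. For all $y$ and all $U$ of dimension at most $M$, $\mathrm{KL}\ge\frac12\sum_{j>M}\psi(\tilde\lambda_j/\sigma^2)$.*

### 2.2 Trimmed Spectra

For a finite-dimensional $V\subset\mathcal H$, let $k_V(x,x')=\langle(I-\Pi_V)k_x,k_{x'}\rangle$. This is the prior covariance left after conditioning on the variables in $V$.

**Definition 2.** For a Borel set $A$, the *size* of the pair $(V,A)$ is $\dim V+N\mu(A^c)$. Its *costs* are
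$$C_1=N\int_Ak_V(x,x)\,d\mu,$$
$$C_2=N\int_Ak_V(x,x)^2\,d\mu+N(N-1)\int_A\int_Ak_V(x,x')^2\,d\mu\,d\mu .$$
The *trimmed tail* $T_q(m)$ is the infimum of $C_q$ over pairs of size at most $m$.

The functions $T_q$ are deterministic and non-increasing. The operator $\Gamma_A=\int_Ak_x\otimes k_x\,d\mu$ has the same non-zero eigenvalues $\lambda_j(A)$ as the integral operator of $k$ on $L^2(A,\mu)$. Since $C_1=N\operatorname{tr}((I-\Pi_V)\Gamma_A)$, Ky Fan's principle gives (2). We will use that the $\lambda_j(A)$ can only increase when $A$ is enlarged or a positive semidefinite kernel is added to $k$.

### 2.3 Related Bounds

For a fixed matrix, the approximation problem is well understood. Guruswami and Sinop (2012) and Belhadji et al. (2020) analyze DPP sampling, and their results already remove the factor $M+1$ from (1) after oversampling. Musco and Musco (2017) and Epperly (2026) analyze cheaper selection rules. For a given data set, Xun (2026) finds the optimal linear inducing variables in terms of the $\tilde\lambda_j$. Nieman et al. (2022) and Vakili et al. (2022) obtain good estimation rates with fewer inducing variables, without requiring the KL-divergence to vanish.

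An a priori statement also needs control of the random $\tilde\lambda_j$. For upper bounds, BRW use the inequality $\mathbb ES_1(M)\le N\sum_{j>M}\lambda_j$ of Shawe-Taylor et al. (2005). For lower bounds, they use Braun's (2006) estimate of $|\tilde\lambda_j/N-\lambda_j|$. Sharper comparisons hold under assumptions on the eigenfunctions (e.g. Stankewitz and Wahl, 2026). Our results also cover models in which the two spectra are far apart.

Our lower bound uses the exchangeability of leave-one-out leverage scores, a device found in Cohen et al. (2015) and Mourtada and Rosasco (2022). For exact rank, the comparison we prove is analogous to an inequality for submodular functions due to Calinescu et al. (2007).

## 3 Convergence in Terms of the Trimmed Spectrum

The upper bounds take three steps. We bound the KL-divergence by quantities linear in $K-Q$, average over the inducing points, and then average over the covariates.

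### 3.1 A Bound for Arbitrary Responses

**Lemma 3.** *Let $w=(K+\sigma^2I)^{-1}y$. Then*
$$\log(1+2\,\mathrm{KL})\le t/\sigma^2+w^\top(K-Q)w.$$

*Proof.* Put $E=K-Q$. Expanding $K+\sigma^2I=(Q+\sigma^2I)+E$ gives
$$y^\top\Delta y=w^\top\big[E+E(Q+\sigma^2I)^{-1}E\big]w\le(1+t/\sigma^2)\,w^\top Ew.\tag{4}$$
By (3), $1+2\,\mathrm{KL}\le(1+t/\sigma^2)(1+w^\top Ew)$. Take logarithms. ∎

### 3.2 Selecting the Inducing Points

An $M$-DPP selects $M$ of the covariates with probability proportional to the corresponding principal minor of $K$. If $\operatorname{rank}K<M$, we instead select a spanning subset, so that $Q=K$. The selection is made without the responses.

**Lemma 4** (Guruswami and Sinop, 2012; Belhadji et al., 2020). *For an $M$-DPP and any integer $0\le n\le M$,*
$$\mathbb E[t\mid X]\le\frac{(M+1)S_1(n)}{M+1-n},\qquad \mathbb E[K-Q\mid X]\preceq\frac{S_1(n)}{M+1-n}\,I .$$

Appendix A includes a short proof.

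### 3.3 A Priori Bounds

**Lemma 5.** *Fix $(V,A)$. Let $b$ be the number of covariates outside $A$, and let $W$ be the matrix of $k_V$ on the covariates inside $A$. Then $S_q(\dim V+b)\le\operatorname{tr}W^q$ and $\mathbb E\operatorname{tr}W^q=C_q$. If the pair has size at most $(1-\epsilon)M$, then*
$$\mathbb P\big(\dim V+b\ge(1-\epsilon/2)M\big)\le e^{-\epsilon^2M/8}.$$

*Proof.* We obtain $W$ from $K$ by deleting $b$ rows and columns and subtracting a positive semidefinite matrix of rank at most $\dim V$. Interlacing gives $\tilde\lambda_{j+\dim V+b}\le\lambda_j(W)$. The expectation follows by writing $\operatorname{tr}W^q$ as a sum over entries. The last claim is Bernstein's inequality for the binomial variable $b$, with deviation $\epsilon M/2$ and variance at most $(1-\epsilon)M$. ∎

**Theorem 6.** *Let the covariates have common marginal $\mu$, with arbitrary dependence, and draw the inducing points from an $M$-DPP. Fix $(V,A)$ and an integer $0\le n\le M$, and let $\mathcal G$ be the event $\dim V+b\le n$. If the responses follow the prior, then*
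$$\mathbb E[\mathrm{KL}\cdot 1_{\mathcal G}]\le\frac{M+1}{M+1-n}\cdot\frac{C_1}{\sigma^2}.$$
*If instead $\mathbb E[\|y\|^2\mid X]\le RN$, then*
$$\mathbb E[\log(1+2\,\mathrm{KL})\,1_{\mathcal G}]\le\frac{M+1+RN/\sigma^2}{M+1-n}\cdot\frac{C_1}{\sigma^2}.$$

*Proof.* Condition on $X$. In the first case combine Lemmas 1 and 4. In the second combine Lemmas 3 and 4, using $\mathbb E[\|w\|^2\mid X]\le RN/\sigma^4$. On $\mathcal G$ we have $S_1(n)\le\operatorname{tr}W$, and the identity $\mathbb E\operatorname{tr}W=C_1$ uses only the marginals. ∎

Taking $A=\mathbb R^D$, $n=M$ and $V$ a leading eigenspace recovers (1). The sampler does not depend on $(V,A)$, so we may optimize over the pair.

**Corollary 7.** *Let the covariates be independent, let $\epsilon,\gamma\in(0,1]$, and put $m=(1-\epsilon)M$.*

*(i) For responses from the prior and $M$-DPP inducing points,*
$$\mathbb P(\mathrm{KL}>\gamma)\le\frac{2T_1(m)}{\epsilon\sigma^2\gamma}+e^{-\epsilon^2M/8}.$$

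*(ii) If only $\mathbb E[\|y\|^2\mid X]\le RN$ is assumed, the same holds with the first term multiplied by $1+RN/(M\sigma^2)$.*

*(iii) With probability at least $1-T_2(m)/(4\sigma^4\gamma)-e^{-\epsilon^2M/8}$, every $y\in\mathbb R^N$ admits $M$ inducing variables with $\mathrm{KL}\le\gamma$.*

*Proof.* Fix a pair of size at most $m$. For (i) and (ii) take $n=\lfloor(1-\epsilon/2)M\rfloor$, so that $M+1-n\ge\epsilon(M+1)/2$. Apply Theorem 6, Lemma 5 and Markov's inequality, noting that $\log(1+2\gamma)\ge\gamma$.

For (iii) we use the construction of Xun (2026, Theorem 3.1). Let $U$ be spanned by the $M-1$ leading eigenvectors of $\sum_ik_{x_i}\otimes k_{x_i}$ and the posterior mean $\sum_iw_ik_{x_i}$. Then $w^\top(K-Q)w=0$, so (3), (4) and $\psi(a)\le a^2/2$ give $\mathrm{KL}\le S_2(M-1)/(4\sigma^4)$. Apply Lemma 5 and Markov's inequality.

In each case, finish by taking the infimum over pairs. ∎

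A sampler within total variation distance $\delta$ of the DPP, such as the Markov chain used by BRW, adds at most $\delta$ to the probabilities in (i) and (ii).

### 3.4 What Can Be Proved from the Eigenvalues Alone?

**Proposition 8.** *For any summable $\lambda_1\ge\lambda_2\ge\dots\ge0$ there is a model with these operator eigenvalues such that $T_1(m)\ge\frac N2\sum_{j>4m}\lambda_j$ for all integers $1\le m\le N/4$.*

*Proof.* Take $\mu$ uniform on $[0,1]$ and $k(x,x')=2\sum_j\lambda_j\cos(\pi jx)\cos(\pi jx')$. Replacing $\lambda_j$ by $\min(\lambda_j,\lambda_{4m})$ can only lower $T_1$. The new kernel has trace $\tau=4m\lambda_{4m}+\sum_{j>4m}\lambda_j$ and diagonal at most $2\tau$. Discarding a set of measure at most $1/4$ leaves trace at least $\tau/2$. Removing $m$ eigenvalues takes away at most $m\lambda_{4m}$ more. ∎

By Theorem 15 below, a guarantee that depends on the model only through its eigenvalues therefore cannot certify convergence with $M\le N/12$ unless $N\sum_{j>12M}\lambda_j\to0$. This applies to every possible sharpening of (1) in terms of the $\lambda_j$, and to every selection rule that ignores the responses.

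## 4 Bounds for Specific Kernels and Covariate Distributions

Throughout this section the kernel parameters, $\sigma^2$ and $R>0$ are fixed. We write $a\ll b$ for $a/b\to0$.

### 4.1 Covariates with Polynomial Tails

Fix $D$ and suppose that $\mu$ has a density
$$p(x)\asymp(1+\|x\|)^{-D-\alpha},\qquad\alpha>0.\tag{5}$$
An example is the Student distribution with $\alpha$ degrees of freedom. The next two results are proved in Appendix B.

**Proposition 9.** *Assume (5), and let $k$ be Matérn with smoothness $\nu>\alpha/2$. If $N^{D/(D+\alpha)}\ll m\ll N$, then*
$$T_q(m)\asymp m\,h^{2q\nu},\qquad h=(N/m)^{1/\alpha}m^{-1/D}.$$

**Proposition 10.** *Assume (5), let $k$ be an SE kernel, and put*
$$m_N=N^{\frac D{D+\alpha}}(\log N)^{\frac{\alpha D}{2(D+\alpha)}}.$$
*There are constants $c,C>0$ with $T_1(Cm_N)=O(N^{-2})$ and $T_2(cm_N)\to\infty$.*

For both kernels $\sum_{j>m}\lambda_j\gtrsim m^{-\alpha/D}$ (Appendix B.1). Bounds based on the eigenvalues thus need $M\gtrsim\min(N,N^{D/\alpha})$, even for responses from the prior. Table 1 lists the true thresholds, which are established in Corollary 18.

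| Setting | Matérn, $\nu>\max(D,\alpha)/2$ | SE |
|---|---|---|
| Responses from the prior | $N^{1/(1+\alpha/D-\alpha/(2\nu))}$ | $m_N$ |
| Worst case with $\mathbb E[\lVert y\rVert^2\mid X]\le RN$ | $N^{(1+\alpha/(2\nu))/(1+\alpha/D)}$ | $m_N$ |
| Any responses, trained inducing variables | $N^{1/(1+\alpha/D-\alpha/(4\nu))}$ | $m_N$ |

*Table 1: Thresholds for $M$ under (5). In the first two rows the inducing variables are chosen without the responses.*

For Cauchy covariates on the line and $\nu=3/2$, the three Matérn exponents are $3/5$, $2/3$ and $6/11$. Bounds based on the eigenvalues give nothing below order $N$ in the first two settings.

### 4.2 Gaussian Covariates in Growing Dimension

For the SE kernel with Gaussian covariates, BRW show that $(\log N)^D$ is the right order when $D$ is fixed. We now let $D\to\infty$ with $(\log N)/D\to\rho\in(0,\infty)$. Take $\mu=\mathcal N(0,I_D)$ and $k(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$.

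For $a,b\ge0$ and $u>0$, define
$$\Lambda(a)=(1+a)\log(1+a)-a\log a,\quad J(u)=\tfrac12(u-1-\log u),\quad g(a)=a\log a-a,$$
$$G(a,b,u)=\Lambda(a)-\frac u{\ell^2}+(a+2b)\log\frac u{2\ell^2}+g(\tfrac12)-g(b)-g(a+b+\tfrac12).$$
Put $F=\rho-J(u)+G(a,b,u)$ and
$$\theta(\rho)=\frac1\rho\sup\big\{\min(\Lambda(a),\,\rho-J(u)):F(a,b,u)\ge0\big\}.$$
This is a convex program in three variables.

**Proposition 11.** *For every $\eta\in(0,\theta)$, $T_1(N^{\theta+\eta})\to0$ and $T_1(N^{\theta-\eta})\to\infty$. Moreover, $\theta(\rho)<1$ if and only if*
$$\rho>\rho_c:=\max\{\Lambda(a):G(a,b,1)+\Lambda(a)\ge0\}.$$
*There is $\rho'>\rho_c$ such that $N\sum_{j>N}\lambda_j\to\infty$ whenever $\rho\in(\rho_c,\rho')$.*

The proof is in Appendix C. For $\rho\in(\rho_c,\rho')$, sparse inference saves a power of $N$ that no bound based on the eigenvalues can detect. Trimming therefore matters even for Gaussian covariates.

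## 5 Lower Bounds on the Number of Inducing Variables Needed

### 5.1 Structure of the Argument

We must show that whenever the random matrix $K$ has a small eigenvalue tail, some deterministic pair $(V,A)$ has small size and small cost. For $\omega>0$ and $q\in\{1,2\}$, define
$$H=K(K+\omega I)^{-1},\qquad d=\operatorname{tr}H^q,\qquad\bar d=\mathbb Ed .$$
The argument has three parts.

1. We show that $d$ is unlikely to fall much below $\bar d$.
2. We construct a pair of size about $2\bar d$ and cost of order $\omega^q\bar d$.
3. We tune $\omega$ so that $\bar d$ slightly exceeds $M$, which forces $S_q(M)\gtrsim\omega^qM$.

### 5.2 Concentration of the Effective Dimension

**Lemma 12.** *Let $d^{(i)}$ be the value of $d$ computed without $x_i$. Then $0\le d-d^{(i)}\le1$ and $\sum_i(d-d^{(i)})\le2d$. Consequently, for $z>0$,*
$$\mathbb P(d\le\bar d-z)\le\exp\Big(-\frac{z^2}{2(2\bar d+z/3)}\Big).$$

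*Proof.* The first claim follows from interlacing, since $\lambda\mapsto(\lambda/(\lambda+\omega))^q$ is increasing with values in $[0,1)$.

For a positive definite matrix, the inverse of a principal submatrix is dominated by the corresponding submatrix of the inverse. Since $I-H=\omega(K+\omega I)^{-1}$, the matrix $H^{(i)}$ computed without $x_i$ dominates the submatrix $H_{-i,-i}\succeq0$. Hence
$$d^{(i)}\ge\operatorname{tr}\big[(H_{-i,-i})^q\big]\ge d-q(H^q)_{ii}.$$
Summing over $i$ gives the second claim.

These two properties make $d$ a $(2,0)$-self-bounding function of independent variables. The displayed bound is the lower-tail inequality of McDiarmid and Reed (2006) for such functions. ∎

### 5.3 From the Sample to a Trimmed Distribution

**Lemma 13.** *Let $0<\eta\le1/12$, $\kappa=1+1/\eta$, $\kappa_1=\kappa^2$ and $\kappa_2=2\kappa^6$. There is a deterministic pair $(V,A)$ with*
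$$\dim V+N\mu(A^c)+\frac{\eta\,C_q}{\kappa_q\,\omega^q}\le(2+6\eta)\,\bar d .$$

*Proof.* We build a random pair from $x_1,\dots,x_{N-1}$ and bound the left side in expectation. Let
$$\Sigma=\sum_{i<N}k_{x_i}\otimes k_{x_i},\qquad s(x,x')=\langle k_x,(\Sigma+\omega I)^{-1}k_{x'}\rangle .$$
Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue above $\omega/\eta$, and let $A=\{x:s(x,x)\le1/\eta\}$. Then
$$I-\Pi_V\preceq\kappa\omega\,(\Sigma+\omega I)^{-1}.\tag{6}$$

Suppose further points are added to $x_1,\dots,x_{N-1}$, and let $B$ be the matrix of $s$ on the added points. The matrix $H$ of the enlarged sample has entries $\langle k_{x_i},(\Sigma'+\omega I)^{-1}k_{x_j}\rangle$, where $\Sigma'$ is the enlarged sum. By the Woodbury identity, its block on the added points is $B(I+B)^{-1}$. In particular,
$$H_{NN}=\frac{s(x_N,x_N)}{1+s(x_N,x_N)}.$$
Exchangeability gives $N\,\mathbb E[(H_{NN})^q]=\mathbb E\sum_i(H_{ii})^q\le\bar d$.

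*Size.* Each eigenvalue of $\Sigma$ above $\omega/\eta$ contributes at least $(1+\eta)^{-q}$ to $d^{(N)}\le d$. Thus $\mathbb E\dim V\le(1+\eta)^q\bar d$. If $x_N\notin A$, then $H_{NN}\ge(1+\eta)^{-1}$. Since $x_N$ is independent of $A$, we also get $\mathbb E[N\mu(A^c)]\le(1+\eta)^q\bar d$.

*Diagonal cost.* If $x_N\in A$, then (6) gives
$$k_V(x_N,x_N)\le\kappa\omega\,s(x_N,x_N)\le\kappa^2\omega H_{NN}.$$
Therefore $\mathbb E\big[N\int_Ak_V(x,x)^q\,d\mu\big]\le\kappa^{2q}\omega^q\bar d$.

*Off-diagonal cost, for $q=2$.* For a bounded operator $L\succeq0$,
$$\int_A\int_A\langle k_x,Lk_{x'}\rangle^2\,d\mu\,d\mu=\|\Gamma_A^{1/2}L\Gamma_A^{1/2}\|_{\mathrm{HS}}^2,$$
which is monotone in $L$. By (6), $\int_A\int_Ak_V^2\le\kappa^2\omega^2\int_A\int_As^2$.

Draw one more independent point $x_{N+1}$, and let $H^+$ and $d^+$ refer to all $N+1$ points. The $2\times2$ block formula gives
$$H^+_{N,N+1}=\frac{s(x_N,x_{N+1})}{\det(I+B)},$$
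and $\det(I+B)\le\kappa^2$ when both points lie in $A$. By exchangeability,
$$\mathbb E\int_A\int_As^2\,d\mu\,d\mu\le\kappa^4\,\mathbb E\big[(H^+_{N,N+1})^2\big]\le\frac{\kappa^4\,\mathbb Ed^+}{N(N+1)}.$$
Lemma 12 for $N+1$ points gives $(N+1)(\mathbb Ed^+-\bar d)\le2\,\mathbb Ed^+$, that is, $(N-1)\mathbb Ed^+\le(N+1)\bar d$. The off-diagonal term of $C_2$ therefore has expectation at most $\kappa^6\omega^2\bar d$.

For both values of $q$ we have shown $\mathbb EC_q\le\kappa_q\omega^q\bar d$. The left side of the claim thus has expectation at most $(2(1+\eta)^2+\eta)\bar d\le(2+6\eta)\bar d$, and some realization satisfies this bound. ∎

**Proposition 14.** *Let $\epsilon\in(0,1]$, $c_\epsilon=(\epsilon/12)^4/4$ and $q\in\{1,2\}$. With probability at least $1-e^{-\epsilon^2M/720}$,*
$$S_q(M)\ge c_\epsilon^{\,q}\,T_q((2+\epsilon)M).$$

*Proof.* Put $\eta=\epsilon/12$, so that $(2+6\eta)(1+2\eta)\le2+\epsilon\le3$. For every $\omega$ with $\bar d\le(1+2\eta)M$, Lemma 13 gives
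$$T_q((2+\epsilon)M)\le3M\kappa_q\omega^q/\eta.\tag{7}$$
If this condition holds for all $\omega>0$, the trimmed tail is zero and we are done. Otherwise, since $\bar d$ is continuous in $\omega$ and tends to zero as $\omega\to\infty$, we can choose $\omega$ with $\bar d=(1+2\eta)M$.

By Lemma 12, $d\ge(1+\eta)M$ with probability at least $1-e^{-\eta^2M/5}$. On that event,
$$S_q(M)\ge\omega^q\sum_{j>M}\Big(\frac{\tilde\lambda_j}{\tilde\lambda_j+\omega}\Big)^q\ge\omega^q(d-M)\ge\eta M\omega^q .$$
Combine this with (7). Since $\kappa\le13/(12\eta)$, we have $\eta^2/(3\kappa_q)\ge(\eta^4/4)^q$. ∎

### 5.4 Lower Bounds on the KL-divergence

**Theorem 15.** *Let $\epsilon\in(0,1]$ and $m=(2+\epsilon)M$.*

*(i) If the responses follow the prior and $M$ inducing variables are chosen without them, then for every $\gamma>0$,*
$$\mathbb P(\mathrm{KL}\le\gamma)\le\Big(\frac{2e\sigma^2\gamma}{c_\epsilon T_1(m)}\Big)^{1/2}+e^{-\epsilon^2M/720}.$$

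*(ii) Let $\zeta=c_\epsilon T_2(m)^{1/2}/\sigma^2$. With probability at least $1-e^{-\epsilon^2M/720}$, every $y$ and every choice of $M$ inducing variables satisfy $\mathrm{KL}\ge\min(\zeta,\zeta^2)/8$.*

*Proof.* (i) Consider $Y=a_0+\sum_ia_i\xi_i^2$, with non-negative coefficients and independent standard normal $\xi_i$. Then
$$\mathbb P(Y\le\gamma)\le e^{1/2}\,\mathbb Ee^{-Y/(2\gamma)}\le e^{1/2}\prod_{i\ge0}(1+a_i/\gamma)^{-1/2}\le\Big(\frac{e\gamma}{\mathbb EY}\Big)^{1/2}.\tag{8}$$
By (3), KL has this form given $X$ and $U$. By Lemma 1, its conditional mean is at least $S_1(M)/(2\sigma^2)$. Apply Proposition 14.

(ii) Put $z=S_2(M)^{1/2}/\sigma^2$, so that $\tilde\lambda_j/\sigma^2\le z$ for $j>M$. Since $\psi(a)\ge a^2/(2(1+a))$, Lemma 1 gives
$$\mathrm{KL}\ge \frac{z^2}{4(1+z)}\ge\frac{\min(z,z^2)}8.$$
Proposition 14 gives $z\ge\zeta$ with the stated probability. ∎

Corollary 7 and Theorem 15 together give the convergence criterion.

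**Corollary 16.** *Let $k$, $\mu$, $D$ and $\sigma^2$ depend arbitrarily on $N$, let $M\to\infty$, and fix $\epsilon\in(0,1]$. Suppose the responses follow the prior.*

- *If $T_1(M)/\sigma^2\to0$, then $\mathrm{KL}\to0$ in probability with $\lceil(1+\epsilon)M\rceil$ DPP inducing points.*
- *If $\mathrm{KL}\to0$ in probability with some $M$ inducing variables chosen without the responses, then $T_1((2+\epsilon)M)/\sigma^2\to0$.*

*For arbitrary responses and inducing variables that may depend on them, both statements hold with $T_2/\sigma^4$ in place of $T_1/\sigma^2$, and with the variables of Corollary 7(iii) in place of the DPP.*

**Remark 17.** The factor $2$ cannot be lowered below $e/(e-1)\approx1.58$. Let $\mu$ be uniform on $N$ atoms on which the kernel matrix is the identity. Then $T_1(m)\ge N-m$. However, with probability tending to one, only $(1-1/e+o(1))N$ distinct atoms are observed, and using them as inducing points gives exact inference.

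### 5.5 Consequences for Specific Kernels

**Corollary 18.** *All limits below are in probability.*

*(i) Assume (5) and a Matérn kernel with $\nu>\max(D,\alpha)/2$. In each setting of Table 1, $\mathrm{KL}\to0$ is achievable if and only if $M$ divided by the listed threshold tends to infinity. In the first two settings, DPP inducing points achieve it.*

*(ii) Assume (5) and an SE kernel. There are $c,C>0$ such that $M\ge Cm_N$ DPP inducing points give $\mathrm{KL}\to0$ whenever $\mathbb E[\|y\|^2\mid X]\le RN$, while $M\le cm_N$ gives $\inf_{y,U}\mathrm{KL}\to\infty$.*

*(iii) In the setting of Section 4.2, let the responses follow the prior and fix $\eta>0$. Then $M\ge N^{\theta+\eta}$ DPP inducing points give $\mathrm{KL}\to0$. Any $M\le N^{\theta-\eta}$ inducing variables chosen without the responses give $\mathrm{KL}\to\infty$.*

*Proof.* Parts (ii) and (iii) follow from Propositions 10 and 11, Corollary 7 and Theorem 15.

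For (i), take $h$ from Proposition 9. The quantities $mh^{2\nu}$, $Nh^{2\nu}$ and $mh^{4\nu}$ are positive powers of the ratios of the three thresholds to $m$. All three threshold exponents lie in $(D/(D+\alpha),1)$, so Proposition 9 applies near them. Corollary 7 and the monotonicity of $T_q$ give sufficiency. Corollary 16 gives necessity in the first and third rows.

For the second row, suppose $M$ is at most a constant multiple of the threshold along a subsequence. Enlarging $M$ if necessary, we may assume $Nh^{2\nu}\asymp1$ at $m=M$. Let $\Pi$ project onto the $2M$ leading eigenvectors of $K$, and take $y\mid X\sim\mathcal N(0,\frac{RN}{2M}\Pi)$. We have
$$\sigma^2\Delta=K(K+\sigma^2I)^{-1}-Q(Q+\sigma^2I)^{-1},$$
where the second matrix has rank at most $M$ and is dominated by the first. Hence
$$\mathbb E[\mathrm{KL}\mid X,U]\ge\frac{RN}{4M}\operatorname{tr}(\Pi\Delta)\ge\frac{RN}{4\sigma^2}\cdot\frac{\tilde\lambda_{2M}}{\tilde\lambda_{2M}+\sigma^2}.$$
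By Proposition 14, Lemma 5 and Markov's inequality, with probability at least $1/2$ for large $N$,
$$\tilde\lambda_{2M}\ge\frac{S_2(2M)}{S_1(2M)}\gtrsim\frac{T_2(6M)}{T_1(M)}\asymp h^{2\nu}.$$
On this event the conditional mean of KL is bounded away from zero, and (8) rules out convergence. ∎

## 6 Conclusions

Up to a factor $2+\epsilon$, the number of inducing variables that sparse variational regression needs is the solution of a deterministic approximation problem. One pays for each dimension of a subspace and for each observation expected in a discarded region. DPP sampling attains this trade-off without being told the region.

Two questions remain. The best constant in Corollary 16 lies between $e/(e-1)$ and $2$. For inducing *points* optimized on responses from the prior, our results place the requirement between the thresholds given by $T_2$ and $T_1$. These have the same order in Corollary 18(ii), but differ for Matérn kernels.

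## Appendix A. Proof of Lemma 4

Assume $\operatorname{rank}K\ge M$. Let $e_M$ be the elementary symmetric polynomial of degree $M$ in the $\tilde\lambda_j$, and let $e_M^{-i}$ omit $\tilde\lambda_i$. Fix $v\in\mathbb R^N$ and put $z=Kv$. For an $M$-subset $Z$, let $Q(Z)$ be the resulting matrix $Q$. The determinant lemma gives
$$\det (K-zz^\top)_{Z,Z}=\det K_{Z,Z}\,\big(1-v^\top Q(Z)v\big).$$
If $K_{Z,Z}$ is singular, both sides vanish, because its null vectors extend by zeros to null vectors of $K$.

The sum of the principal minors of order $M$ is orthogonally invariant. Write $v_i$ for the coordinates of $v$ in an eigenbasis of $K$. In that basis, the left sides sum to $e_M-\sum_i\tilde\lambda_i^2v_i^2e_{M-1}^{-i}$. Therefore
$$\mathbb E[v^\top(K-Q)v\mid X]=\sum_iv_i^2\,\frac{\tilde\lambda_ie_M^{-i}}{e_M}.$$
The numbers $\tilde\lambda_ie_M^{-i}$ are at most $e_{M+1}$ and sum to $(M+1)e_{M+1}$. Finally, every $(M+1)$-subset has at least $M+1-n$ indices above $n$, so
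$$(M+1-n)e_{M+1}\le\sum_{i>n}\tilde\lambda_ie_M^{-i}\le S_1(n)\,e_M .\qquad∎$$

## Appendix B. Derivations for Polynomial Tails

Write $k(x,x')=\int e^{i\xi\cdot(x-x')}\hat k(\xi)\,d\xi$. For the Matérn kernel, $\hat k(\xi)\asymp(1+\|\xi\|)^{-2\nu-D}$. For the SE kernel, $\hat k$ is a multiple of a Gaussian density.

### B.1 A Lower Bound for Stationary Kernels

The following is a trace and norm comparison for band-limited kernels, in the style of Landau (1967).

**Lemma 19.** *Suppose $\hat k\ge s_0$ on $[-\Omega,\Omega]^D$ and $p\ge p_0$ on a set $B$ of volume $|B|$. If $(\Omega/\pi)^D|B|\ge4m$ and $Np_0|B|\ge2m$, then*
$$T_q(m)\ge Np_0|B|\,\big(s_0(2\Omega)^D/4\big)^q .$$
*Under the first condition alone, $\sum_{j>m}\lambda_j\ge p_0|B|s_0(2\Omega)^D/4$.*

*Proof.* Let $(V,A)$ have size at most $m$. Then $|B\setminus A|\le m/(Np_0)\le|B|/2$. The kernel $k$ dominates the kernel with spectral density $s_01_{[-\Omega,\Omega]^D}$. On $L^2(A\cap B,dx)$, the latter has norm at most $(2\pi)^Ds_0$ and trace at least $s_0(2\Omega)^D|B|/2$. By Ky Fan's principle,
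$$\int_{A\cap B}k_V(x,x)\,dx\ge \tfrac12s_0(2\Omega)^D|B|-m(2\pi)^Ds_0\ge \tfrac14s_0(2\Omega)^D|B| .$$
Now use $C_q\ge Np_0\int_B(1_Ak_V(x,x))^q\,dx$ and Jensen's inequality. For the last claim take $A=\mathbb R^D$ and $q=1$. ∎

Taking $\Omega=1$ and $B$ a centred ball of volume $4\pi^Dm$ gives $\sum_{j>m}\lambda_j\gtrsim m^{-\alpha/D}$ under (5).

### B.2 Proof of Proposition 9

Let $r=(N/m)^{1/\alpha}$. Then $r\to\infty$, $h\to0$ and $(r/h)^D=m$.

*Lower bound.* Let $B$ be the centred ball of radius $cr$, with $c$ small enough that $Np_0|B|\ge2m$. Let $\Omega=C/h$, with $C$ large enough that $(\Omega/\pi)^D|B|\ge4m$. Then $s_0\Omega^D\asymp h^{2\nu}$, and Lemma 19 applies.

*Upper bound.* The space $\mathcal H$ is the Sobolev space of order $\tau=\nu+D/2$, with an equivalent norm. If $f\in\mathcal H$ vanishes on the regular grid of $(\lceil\tau\rceil+1)^D$ points in a cube $\mathcal C$ of side $a$, then
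$$\sup_{\mathcal C}f^2\lesssim a^{2\nu}|f|^2_{H^\tau(\mathcal C)}.\tag{9}$$
Indeed, on the unit cube the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional orders) and Sobolev embedding give a polynomial of degree at most $\tau$ that is uniformly within $O(|f|_{H^\tau})$ of $f$. This polynomial is $O(|f|_{H^\tau})$ on the grid, hence on the cube. Rescaling gives (9).

Let $A$ be the centred ball of radius $r$, so that $N\mu(A^c)\lesssim m$. Fix $\beta$ with $(D+\alpha)/(D+2\nu)<\beta<1$, which also ensures $2\nu\beta>\alpha$. For $0\le j\le j_*=\lceil\log_2r\rceil$, put $r_j=2^{-j}r$ and $h_j=2^{-\beta j}h$. Let $A_j=\{r_{j+1}<\|x\|\le r_j\}$ for $j<j_*$, and $A_{j_*}=\{\|x\|\le r_{j_*}\}$. On $A_j$ we have $p\lesssim r_j^{-D-\alpha}$.

Cover $A_j$ by $O(1+m2^{-(1-\beta)jD})$ non-overlapping cubes of side $h_j$. Let $V$ be spanned by the $k_z$ at all their grid points. Then $\dim V\lesssim j_*+m\lesssim m$.

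Every $f\perp V$ vanishes at these points, and the squared seminorms over non-overlapping cubes sum to $O(\|f\|_{\mathcal H}^2)$. For $f\perp V$ of unit norm, (9) therefore gives $f^2\lesssim h_j^{2\nu}$ on $A_j$ and $\int_{A_j}f^2dx\lesssim h_j^{2\nu+D}$. The first estimate says that $k_V(x,x)\lesssim h_j^{2\nu}$ on $A_j$. Hence
$$C_1\lesssim mh^{2\nu}\sum_j2^{j(\alpha-2\nu\beta)}\lesssim mh^{2\nu},$$
$$N\int_Af^2d\mu\lesssim h^{2\nu}\sum_j2^{j(D+\alpha-\beta(D+2\nu))}\lesssim h^{2\nu}.$$

The operator $N(I-\Pi_V)\Gamma_A(I-\Pi_V)$ thus has norm $O(h^{2\nu})$ and trace $C_1$. Its squared Hilbert–Schmidt norm, which bounds the off-diagonal term of $C_2$, is $O(h^{2\nu}C_1)$. The diagonal term obeys the same bound, so $C_2\lesssim mh^{4\nu}$. The pair has size $O(m)$, and rescaling $m$ by a constant completes the proof. ∎

### B.3 Proof of Proposition 10

Let $L=\log N$ and define $r$ by $r^{D+\alpha}=NL^{-D/2}$. Then $m_N=Nr^{-\alpha}=r^DL^{D/2}$.

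*Upper bound.* Let $A$ be the centred ball of radius $r$, so that $N\mu(A^c)\lesssim m_N$. Identify $\mathcal H$ with the closed span in $L^2(\hat k\,d\xi)$ of the features $\Phi_x(\xi)=\cos(\xi\cdot x)+\sin(\xi\cdot x)$. Choose $\Omega\asymp\sqrt L$ so that $\hat k$ has mass at most $N^{-3}$ outside $[-\Omega,\Omega]^D$. Divide this cube into $O((\Omega r/L)^D)$ cubes of side at most $L/r$.

Let $n=\lceil e^2\sqrt D\,L\rceil$. For $x\in A$, the Taylor polynomial of $\Phi_x$ of degree $n-1$ on each small cube has error at most
$$\sqrt2(\sqrt DL)^n/n!\le\sqrt2e^{-n}\le\sqrt2N^{-7}.$$
The space of these piecewise polynomials, extended by zero, has dimension $O(n^D(\Omega r/L)^D)=O(m_N)$. Let $V$ be its projection onto $\mathcal H$. Projection does not increase distances to $\Phi_x$, so $k_V(x,x)=O(N^{-3})$ on $A$ and $C_1=O(N^{-2})$.

*Lower bound.* In Lemma 19 take $B=A$ and $\Omega=\delta\sqrt L$. Then $s_0\gtrsim N^{-C'\delta^2}$ for a constant $C'$, so $m_Ns_0^2\to\infty$ for a small fixed $\delta$. Both $Np_0|B|$ and $\Omega^D|B|$ have order $m_N$. For small $c$, the lemma gives $T_2(cm_N)\gtrsim m_Ns_0^2\to\infty$. ∎

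## Appendix C. Proof of Proposition 11

*Expansion of the kernel.* Let $Y_{l1},\dots,Y_{ln_l}$ be the spherical harmonics of degree $l$, orthonormal for the uniform probability measure on the sphere. The Gegenbauer expansion of the exponential gives $k=\sum_{l,j\ge0}k_{lj}$, where
$$k_{lj}(x,x')=\frac{\Gamma(D/2)\,e^{-(\|x\|^2+\|x'\|^2)/(2\ell^2)}}{j!\,\Gamma(l+j+D/2)}\Big(\frac{\|x\|\|x'\|}{2\ell^2}\Big)^{l+2j}\sum_{i=1}^{n_l}Y_{li}\Big(\frac x{\|x\|}\Big)Y_{li}\Big(\frac{x'}{\|x'\|}\Big).$$
Each $k_{lj}$ is positive semidefinite of rank $n_l=\binom{l+D-2}{D-2}+\binom{l+D-3}{D-2}$, and $\sum_iY_{li}^2=n_l$. The sum of $k_{lj}(x,x)$ over $l+2j=n$ is the Poisson probability of $n$ with mean $\|x\|^2/\ell^2$.

Put $l=aD$, $j=bD$ and $\|x\|^2=uD$. By Stirling's formula, uniformly on compact subsets of $\{a,b\ge0,\ u>0\}$,
$$n_l=e^{D\Lambda(a)+o(D)},\qquad k_{lj}(x,x)=e^{DG(a,b,u)+o(D)},$$
and $\|x\|^2$ has density $e^{-DJ(u)+o(D)}$.

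*Concavity.* Up to affine terms,
$$F=\Lambda(a)-b\log\frac bu-(a+b+\tfrac12)\log\frac{a+b+1/2}{u},$$
which is jointly concave. Define $a_0>0$ by $a_0(a_0+1)=\ell^{-2}$, and let $b_0=a_0^2/2$. Substitution gives $G(a_0,b_0,1)=0$, so $F=\rho>0$ there. Hence $0<\theta\le1$, and every point with $F\ge0$ is a limit of points with $F>0$.

*Upper bound.* If $\theta=1$, take $A=\emptyset$. Otherwise fix $\beta$ with $\rho\theta<\beta<\rho\min(1,\theta+\eta)$, and let $A=\{x:J(\|x\|^2/D)\le\rho-\beta\}$. The Chernoff bound gives $N\mu(A^c)\le e^{\beta D+o(D)}$.

By the Poisson tail bound, there is $C$ such that the terms with $l+2j>CD$ contribute at most $N^{-2}$ to $k(x,x)$ on $A$. Among the other $O(D^2)$ terms, those with $\Lambda(a)<\beta$ have total rank at most $e^{\beta D+o(D)}$. The remaining terms have parameters in a compact set on which $\min(\Lambda(a),\rho-J(u))\ge\beta>\rho\theta$. By the definition of $\theta$, we have $F\le-c<0$ on this set.

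The eigenvalue tail beyond the rank of the removed terms is at most the trace of what is left. Therefore $T_1(N^{\theta+\eta})\le N^{-1}+e^{-cD+o(D)}\to0$.

*Lower bound.* Let $m=N^{\theta-\eta}$. Choose $(a,b,u)$ with $F>0$ and $\min(\Lambda(a),\rho-J(u))>\rho(\theta-\eta)$. Take $l=\lfloor aD\rfloor$, $j=\lfloor bD\rfloor$ and $B=\{uD\le\|x\|^2\le uD+1\}$. On $L^2(B,\mu)$, the kernel $k_{lj}$ has $n_l\gg m$ equal non-zero eigenvalues, with sum $\tau=e^{D(G-J)+o(D)}$.

Discarding a set of probability at most $m/N$ lowers this trace by at most $(m/N)e^{DG+o(D)}=o(\tau)$. Removing $m$ eigenvalues lowers it by at most $m\tau/n_l=o(\tau)$. Thus
$$T_1(m)\ge(1-o(1))N\tau=e^{DF+o(D)}\to\infty.$$

*The critical value.* Both $G$ and $G+\Lambda$ tend to $-\infty$ as $a+b\to\infty$, locally uniformly in $u$. The set $\mathcal K=\{(a,b):G(a,b,1)+\Lambda(a)\ge0\}$ is therefore compact. It is convex and contains a neighbourhood of $(a_0,b_0)$, so $\rho_c=\Lambda(a_c)$ for some $a_c>a_0$.

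If $\rho\le\Lambda(a_0)$, the point $(a_0,b_0,1)$ shows that $\theta=1$. If $\Lambda(a_0)<\rho\le\rho_c$, a point of $\mathcal K$ with $\Lambda(a)=\rho$ does the same. Conversely, if $\theta=1$, a limit point of a maximizing sequence has $u=1$, $\Lambda(a)\ge\rho$ and $G\ge-\rho$. It lies in $\mathcal K$, so $\rho\le\rho_c$.

*The untrimmed tail.* Let $b_c$ maximize $G(a_c,\cdot,1)$. Stationarity gives
$$(a_c+2b_c+\tfrac12)^2=(a_c+\tfrac12)^2+\ell^{-4}>(\ell^{-2}+\tfrac12)^2 .$$
For $\rho=\rho_c$, at the point $(a_c,b_c,1)$, we thus have $F\ge0$ and $\partial_uF=a_c+2b_c-\ell^{-2}>0$. Slightly increasing $u$ and then $a$ gives a point with $F>0$ and $\rho':=\Lambda(a)>\rho_c$. For $\rho\in(\rho_c,\rho')$, this point still has $F>0$, and $n_l\gg N$. The lower-bound calculation without trimming then gives $N\sum_{j>N}\lambda_j\ge e^{DF+o(D)}\to\infty$. ∎

## References

- A. Belhadji, R. Bardenet and P. Chainais. Kernel interpolation with continuous volume sampling. *ICML*, 2020.
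- M. Braun. Accurate error bounds for the eigenvalues of the kernel matrix. *JMLR*, 2006.
- D. Burt, C. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 2020.
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 1980.
- E. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
- V. Guruswami and A. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.
- H. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Mathematica*, 1967.
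- A. Matthews, J. Hensman, R. Turner and Z. Ghahramani. On sparse variational methods and the Kullback–Leibler divergence between stochastic processes. *AISTATS*, 2016.
- C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms*, 2006.
- J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. *NeurIPS*, 2017.
- D. Nieman, B. Szabó and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. *JMLR*, 2022.
- J. Shawe-Taylor, C. Williams, N. Cristianini and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Transactions on Information Theory*, 2005.
- B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.
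- M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.
- S. Vakili, J. Scarlett, D. Shiu and A. Bernacchia. Improved convergence rates for sparse approximation methods in kernel-based learning. *ICML*, 2022.
- H. Xun. Spectral and directional approximation in sparse variational Gaussian processes. arXiv:2612.24419, 2026.
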